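# ON THE SCALARIZATION OF STRICT APPROXIMATE OPTIMA: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## PREFACE

A strict approximate solution of a vector optimization problem is nearly optimal in all criteria at once. For the coordinatewise order and for the order of symmetric matrices, such solutions are found by maximizing one fixed function, the product or the determinant. This paper asks when their mere existence forces the existence of such a function.

We work in Banach spaces ordered by a closed normal cone with interior points. Suppose that every polytope in the cone contains a point dominating the fraction $1/t$ of each of its points. If $t<4$, then a single concave function selects points of this kind in all weakly compact convex subsets of the cone that meet its interior, with a fraction depending only on $t$. For every $t>4$ there is a separable space where the hypothesis holds, but no function at all selects such points with any fixed positive fraction. The case $t=4$ remains open.

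## CONTENTS

1. Introduction
2. Approximate Utopia Points
3. Cones Below the Threshold
4. Cones Above the Threshold
5. References

## 1. INTRODUCTION

Vályi (1986) developed a saddle point theory for two kinds of approximate optima. The non-dominated kind he treated by scalarization. The strict kind he treated by order completeness, and motivated it by observing that strict approximate solutions may exist even when the utopia point is not feasible. Our purpose is to decide whether scalarization reaches the strict kind too. If an ordering guarantees strict approximate solutions to all compact convex problems, can they be obtained by maximizing one function, chosen before the problem is known?

The classical examples suggest so. The product of Nash (1950) does this in $\mathbb R^n_+$, and the determinant does it for positive semidefinite matrices, by the theorem of Kiefer and Wolfowitz (1960). More generally, a logarithmically homogeneous self-concordant barrier in the sense of Nesterov and Nemirovskii (1994) gives such a function, with the barrier parameter as the approximation factor. This follows from the inequalities collected in Saunderson (2025, Lemma 2.3). These results start from a given function and deduce existence, while we need the converse. Approximation by sets of several points is a different question, for which see Papadimitriou and Yannakakis (2000), Herzel et al. (2021) and Compton et al. (2026).

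The central result is that the converse holds below the factor 4 and fails above it. In Vályi's additive terminology, the critical error is three quarters of the order interval containing the objective values.

Chapter 2 is preparatory and adapts known arguments, which are credited there. Chapter 3 proves the positive result and applies it to saddle points. Chapter 4 constructs the counterexample.

Throughout, $Y$ is a real Banach space of dimension at least two, ordered by a closed, normal, convex cone $C$ with nonempty interior $C^\circ$. No lattice or order completeness property is assumed. The dual cone is $C^+$. For $x\in C^\circ$ we put

$$B(x)=\{\psi\in C^+:\psi(x)=1\},\qquad \|y\|_x=\min\{s:-sx\le y\le sx\}=\max_{\psi\in B(x)}|\psi(y)|.$$

The quantity $\|y\|_x$ is jointly continuous, and it decreases as $x$ increases. We write problems in terms of gains: a convex objective $f\le b$ is replaced by $b-f$, which takes values in $C$ and is to be maximized.

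**Definition 1.1.**

A point $x\in H\subset C$ is a *$\lambda$-utopia point* of $H$ if $y\le\lambda x$ for every $y\in H$.

The *utopia constant* $u(C)$ is the infimum of those $\lambda$ for which every polytope in $C^\circ$ has a $\lambda$-utopia point.

A function $U:C\to\mathbb R$ is a *$\lambda$-scalarization* if, on every polytope $H\subset C$ meeting $C^\circ$, it attains its maximum and every maximizer is a $\lambda$-utopia point of $H$. No continuity, monotonicity or concavity is required.

**Theorem 1.1.**

(a) For every $t<4$ there is $\Gamma(t)<\infty$ with the following property. If $u(C)\le t$, then $C$ has a $\Gamma(t)$-scalarization $U$ that is continuous, concave, increasing and positively homogeneous. On any convex $H\subset C$ meeting $C^\circ$, every maximizer of $U$ is a $\Gamma(t)$-utopia point.

(b) For every $t>4$ there is a separable space $(Y,C)$ with $u(C)\le t$ that has no $\lambda$-scalarization for any $\lambda<\infty$. For each fixed $\lambda$ there is also a finite-dimensional cone with $u(C)\le t$ and no $\lambda$-scalarization.

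Part (b) concerns functions fixed in advance. It does not exclude scalarizations built from the data of the individual problem.

## 2. APPROXIMATE UTOPIA POINTS

### 2.1. Existence

For fixed $x$, the supremum in the next formula is the information storability of Matsumoto and Kimura (2018), who related it by duality to Minkowski's measure of asymmetry. It is also a total sensitivity in the sense of Langberg and Schulman (2010).

**Proposition 2.1.1.**

We have

$$u(C)=\sup\Big\{\sum_i\|y_i\|_x:\ y_1,\dots,y_n\in C,\ x=\sum_i y_i\in C^\circ\Big\}.\tag{2.1}$$

If $u(C)<\infty$, then every nonempty weakly compact convex $H\subset C$ has a $u(C)$-utopia point.

**Proof.**

Denote the supremum by $u'$, and suppose first that it is finite. On a polytope $H\subset C^\circ$ define

$$g(x,y)=\sup\Big\{\sum\|y_i\|_x: y_i\in C,\ \sum y_i=y\Big\}.$$

This function is lower semicontinuous in $x$, concave in $y$, and satisfies $g(x,x)\le u'$. Under these conditions the inequality of Fan (1972) gives an $x\in H$ with $g(x,y)\le u'$ for all $y\in H$. Hence $x$ is a $u'$-utopia point. A polytope in $C$ is handled by translating it slightly into $C^\circ$ and passing to the limit. Weakly compact convex sets follow by the finite intersection property.

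Conversely, let $x=\sum y_i$. By continuity we may assume that all $y_i\in C^\circ$. Choose $\psi_i\in B(x)$ with $\psi_i(y_i)=\|y_i\|_x$. The positive stochastic matrix $(\psi_i(y_j))$ has a positive stationary vector $\pi$. The functional $\sum\pi_i\psi_i$ equals 1 on $H=\operatorname{conv}\{y_j/\pi_j\}$. If $z$ is a $\lambda$-utopia point of $H$, then

$$\sum\|y_i\|_x\le\lambda\sum\pi_i\psi_i(z)=\lambda.$$

∎

Adding a remainder to the decomposition in (2.1), we obtain

$$\sum\|y_i\|_x\le u(C)\Big\|\sum y_i\Big\|_x\qquad(y_i\in C,\ x\in C^\circ).\tag{2.2}$$

**Remark 2.1.1.**

Vályi calls $x\in H$ an $S(e)$-maximal point if $y\le x+e$ for all $y\in H$. The inequality $u(C)\le\lambda$ says exactly that every polytope in an order interval $[0,d]$ has an $S((1-1/\lambda)d)$-maximal point.

Indeed, $y\le\lambda x$ and $y\le d$ imply $y\le x+(1-1/\lambda)d$. For the converse, let $\lambda_0$ be least such that a given polytope $H\subset C^\circ$ has a $\lambda_0$-utopia point $z$, and take $d=\lambda_0z$. The upper bound $x+(1-1/\lambda)\lambda_0z$ lies in $(1+(1-1/\lambda)\lambda_0)H$. Minimality of $\lambda_0$ gives $\lambda_0\le\lambda$.

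Thus the factor 4 corresponds to the error $\frac34d$.

### 2.2. Scalarizations and Increasing Chains

**Definition 2.2.1.**

A *chain of ratio $R$* is a sequence $x_0\le x_1\le\dots\le x_n\le Rx_0$ in $C^\circ$. Its *length* is

$$L=\sum_i\log\|x_{i+1}\|_{x_i},$$

that is, its length in the metric of Thompson (1963). We denote by $\gamma(C)$ the supremum of $L/\log R$ over all chains with $R>1$.

**Lemma 2.2.1.**

Let $u=u(C)<\infty$ and $\Lambda>1$, and consider a chain of length $L>0$ and ratio $R$. The convex cone generated by the chain contains a sequence $x_0=p_0\le p_1\le\cdots$ with

$$\|p_{j+1}\|_{p_j}=\Lambda,\qquad p_j\le R^{1+ju\Lambda/L}x_0.$$

**Proof.**

Append $Rx_0$ to the chain, continue periodically by multiplication with $R>1$, and interpolate linearly. Let $p_{j+1}$ be the first point after $p_j$ with $\|p_{j+1}\|_{p_j}=\Lambda$.

By (2.2) and $\log(1+s)\le s$, the part of the path between these two points has length at most $u\Lambda$. Inserting points does not decrease length. Hence at most $ju\Lambda/L$ complete periods precede $p_j$. ∎

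The next construction takes a supremum over chains, as in Rockafellar (1966).

**Proposition 2.2.1.**

Suppose that $u(C)$ and $\gamma=\gamma(C)$ are finite. Then there is a continuous, concave, increasing, positively homogeneous $U:C\to[0,\infty)$, positive exactly on $C^\circ$, such that

$$U(x+y)\ge U(x)(1+\|y\|_x)^{1/\gamma}\qquad(x\in C^\circ,\ y\in C).\tag{2.3}$$

Every maximizer of $U$ on a convex set $H\subset C$ meeting $C^\circ$ is a $\gamma$-utopia point.

**Proof.**

Fix $\mathbf 1\in C^\circ$. For $x\in C^\circ$, let $g(x)$ be the supremum of $s\exp(L/\gamma)$ over all $s>0$ and all chains from $s\mathbf 1$ to $x$. Then $0<g(x)\le\|x\|_{\mathbf 1}$, and $g$ is positively homogeneous. Appending $x+y$ to a chain shows that $g$ satisfies (2.3). Put

$$U(x)=\sup\Big\{\sum g(x_i):x_i\in C^\circ,\ \sum x_i=x\Big\}.$$

This function is superadditive and positively homogeneous, and $U(x)\le u(C)\|x\|_{\mathbf 1}$ by (2.2). It is therefore concave and continuous on $C^\circ$.

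Choose $\psi\in B(x)$ with $\psi(y)=\|y\|_x$. A decomposition $x=\sum x_i$ gives $x+y=\sum(x_i+\psi(x_i)y)$, where $\|\psi(x_i)y\|_{x_i}\ge\psi(y)$. So $U$ inherits (2.3), and in particular it is increasing.

We also get $U(x)\le U(x+\mathbf 1)\|\mathbf 1\|_x^{-1/\gamma}$. Thus $U$ extends continuously by zero to the boundary.

A maximizer $x$ on $H$ lies in $C^\circ$. For $y\in H$ and $0<s<1$,

$$U(x)\ge U((1-s)x+sy)\ge(1-s)U(x)\Big(1+\frac{s\|y\|_x}{1-s}\Big)^{1/\gamma}.$$

Differentiation at $s=0$ gives $\|y\|_x\le\gamma$. ∎

The converse uses a cycle of revealed preferences, an idea of Houthakker (1950).

**Proposition 2.2.2.**

If $C$ has a $\lambda$-scalarization $U$, then $\gamma(C)\le16\lambda^3$.

**Proof.**

Clearly $u(C)\le\lambda$. Suppose that a chain has $L>16\lambda^3\log R$, and take the points $p_j$ of Lemma 2.2.1 with $\Lambda=4\lambda$.

Let $w_0$ maximize $U$ on $H_0=\operatorname{conv}\{0,x_0,\dots,x_n\}$. Choose $c_0>0$ with $w_0\le c_0p_0$, and put $c_j=(1-\frac1{4\lambda})^jc_0$.

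Given $w_j\le c_jp_j$, let $z=c_jp_{j+1}/2$. Let $w_{j+1}=(1-s)w_j+sz$ maximize $U$ on the segment from $w_j$ to $z$. Apply to $z\le\lambda w_{j+1}$ a functional $\psi\in B(p_j)$ with $\psi(p_{j+1})=4\lambda$. This gives $2\le1+2\lambda s$, so every maximizer has $s\ge1/(2\lambda)$. Consequently

$$U(w_{j+1})>U(w_j),\qquad w_{j+1}\le(1-s/2)c_jp_{j+1}\le c_{j+1}p_{j+1}.$$

By Lemma 2.2.1 and the assumption on $L$, we have $w_j\to0$. Each $w_j$ is a nonnegative combination of the interior points $x_i$. Hence $w_j\in H_0$ for large $j$, which contradicts the choice of $w_0$. ∎

## 3. CONES BELOW THE THRESHOLD

### 3.1. Counting Contractions

We attach to each point a nonnegative number that measures contraction along the ray $x+s\mathbf 1$. The coefficient used is in the spirit of Birkhoff (1957).

Fix $\mathbf 1\in C^\circ$. For $x\in C^\circ$, let $m(x)$ and $M(x)$ be the minimum and the maximum of $\psi(x)$ over $\psi\in B(\mathbf 1)$.

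**Definition 3.1.1.**

For $z\le z'$ in $C^\circ$, put

$$\kappa(z,z')=\sup\{\psi_1(d_1)\psi_2(d_2)-\psi_1(d_2)\psi_2(d_1):\ \|d_i\|_z\le1,\ \psi_i\in B(z')\}.$$

For an interval $I=[s,s']\subset(0,\infty)$, put

$$\chi_x(I)=\min\Big\{1,\ \log^+\frac1{4\kappa(x+s\mathbf 1,\,x+s'\mathbf 1)}\Big\}.$$

Let $N_x(J)$ be the supremum of $\sum\chi_x(I_j)$ over finite families of nonoverlapping subintervals of $J$. Finally, put $N(x)=N_x([m(x),M(x)])$.

Since $\dim Y\ge2$, some $d$ has maximum 1 and minimum $-1$ on $B(z)$. Taking $d_1=d$ and $d_2=z$ shows that

$$\kappa(x+s\mathbf 1,x+s'\mathbf 1)\ge2(s/s')^2.$$

Thus $\chi_x([s,s'])>0$ requires $s'>2s$. It follows that

$$N_x([s,s'])\le\log_2(s'/s),\qquad 0\le N_x(J\cup J')-N_x(J)-N_x(J')\le1\tag{3.1}$$

for adjacent intervals $J,J'$.

**Lemma 3.1.1.**

Let $x'=x+y$ with $x\in C^\circ$ and $y\in C$. If $0<s\le M(x)$ and $\|y\|_{x+s\mathbf 1}\le3$, then

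$$N_{x'}([s,M(x')])\le N_x([s,M(x)])+17.$$

**Proof.**

We have $M(x')\le7M(x)$. By (3.1) we may assume that $s\le M(x')/6$.

Choose $\alpha\in B(\mathbf 1)$ with $\alpha(x')=M(x')$. From $\alpha(x')\le4\alpha(x)+3s$ we see that $a=\alpha(x')/\alpha(x)$ lies in $[1,8]$. The vector $v=ax-x'$ satisfies $\alpha(v)=0$ and $\|v\|_{x'}\le7$.

Let $I_1,I_2,\dots$ be nonoverlapping subintervals of $[s,M(x')]$, listed from left to right, with $\chi_{x'}(I_j)>0$. Let $z,z'$ be the points of the ray from $x'$ that correspond to the ends of $I_j$. In the definition of $\kappa(z,z')$, take $d_1$ proportional to $v$, $d_2=z$ and $\psi_2=\alpha/\alpha(z')$. Since $\psi_2(z)\ge1/2$, we obtain

$$\|v\|_{z'}\le2\kappa(z,z')\|v\|_z\le\tfrac12\|v\|_z.$$

So at both ends of $I_j$ the norm of $v$ is at most $\eta_j=7\cdot2^{1-j}$.

For $j\ge5$, replacing $z,z'$ by $z+v,z'+v$ changes $\log\kappa$ by at most

$$2\log\frac{1+\eta_j}{1-\eta_j}\le5\eta_j.$$

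The first four intervals contribute at most 4. Therefore

$$N_{x'}([s,M(x')])\le N_{ax}([s,M(x')])+9.$$

By scaling, $N_{ax}([s,M(x')])\le N_x([s/8,7M(x)])$. By (3.1), this is at most $N_x([s,M(x)])+8$. ∎

Taking $s=m(x)$, we see that $x\le x'\le4x$ implies $N(x')\le N(x)+17$. Apply this successively to the points $x+\frac{4^i-1}{4^p-1}y$. For every integer $p\ge1$ we get

$$N(x+y)\le N(x)+17p\qquad\text{if }y\in C,\ \|y\|_x=4^p-1.\tag{3.2}$$

The number 4 of Theorem 1.1 enters through the next lemma.

**Lemma 3.1.2.**

For each $2\le t<4$ there is $A=A(t)>1$ with the following property. Suppose that $u(C)\le t$, $x\in C^\circ$, $y\in C$ and $0<s<s'$. If

$$m(x+y)\le2s,\qquad \|y\|_{x+s\mathbf 1}\ge A\|y\|_{x+s'\mathbf 1}\ge A,$$

then $\chi_x([s,s'])=1$.

**Proof.**

Put $\theta=(4-t)/8$, and choose $n$ with $2(1-\theta)^n\le1/50$. Let $\Lambda\ge50$ be large in terms of $t$, and put $A=\Lambda^{n+1}$.

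By continuity there are $s=s_0<\dots<s_{n+1}\le s'$ such that $\|y\|_{x+s_i\mathbf 1}$ is divided by $\Lambda$ at each step. Since $x+s_{i+1}\mathbf 1\le(s_{i+1}/s_i)(x+s_i\mathbf 1)$, we have $s_{i+1}\ge\Lambda s_i$.

Let $\|d\|_{x+s\mathbf 1}\le1$. For $i=0$ and $a_\pm=\pm1$ we have

$$a_-x-s_i\mathbf 1\le d\le a_+x+s_i\mathbf 1.\tag{3.3}$$

Suppose that (3.3) holds at the index $i$, with $\Delta=a_+-a_-\in[1/50,2]$. We claim that it holds at the index $i+1$ for a subinterval of $[a_-,a_+]$ of length $(1-\theta)\Delta$.

Consider the positive vectors

$$y_+=a_+x+s_i\mathbf 1-d,\qquad y_-=d-a_-x+s_i\mathbf 1.$$

It suffices to show that $y_\pm+(s_{i+1}-s_i)\mathbf 1\ge\theta\Delta x$ for one of the two signs. If both fail, there are $\alpha_\pm\in B(x)$ with

$$\alpha_\pm(y_\pm)+(s_{i+1}-s_i)\alpha_\pm(\mathbf 1)<\theta\Delta.$$

Then $s_{i+1}\alpha_\pm(\mathbf 1)\le1$ and $\alpha_\pm(y_\mp)\ge(1-\theta)\Delta$. Define

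$$y_3=\frac{y}{\Lambda^{1/2}\|y\|_{x+s_{i+1}\mathbf 1}},\qquad y_4=\Lambda^{1/4}s_i\mathbf 1,\qquad z=y_++y_-+y_3+y_4.$$

Note that $y_++y_-=\Delta x+2s_i\mathbf 1$. We test the four summands with four functionals.

(i) We have $\alpha_\pm(z)\le\Delta+5\Lambda^{-1/2}$.

(ii) Choose $\psi\in B(x+s_i\mathbf 1)$ attaining the norm of $y$. Then $\psi(y_3)=\Lambda^{1/2}$ and $\psi(z-y_3)\le2+\Lambda^{1/4}$.

(iii) Choose $\beta\in B(\mathbf 1)$ with $\beta(x+y)\le2s$. Then $\beta(y_4)=\Lambda^{1/4}s_i$. Since $y_3\le y$, we also have $\beta(z-y_4)\le6s_i$.

Together these give

$$\|y_+\|_z+\|y_-\|_z+\|y_3\|_z+\|y_4\|_z\ge4-2\theta-O(\Lambda^{-1/4}),$$

with an absolute implied constant. For large $\Lambda$ this exceeds $t$, contradicting (2.1). The claim is proved.

Hence (3.3) holds for $i=n$ with $\Delta\le1/50$. Since $s_n\le s'/50$, there is $a\in[-1,1]$ with $\|d-ax\|_{x+s'\mathbf 1}\le1/50$.

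Apply this to both $d_1$ and $d_2$ in Definition 3.1.1. The determinant vanishes on two multiples of $x$, so $\kappa\le4/50$. Thus $\log(1/(4\kappa))>1$. ∎

### 3.2. The Scalarization Theorem

**Theorem 3.2.1.**

For every $t<4$ there is $\Gamma(t)<\infty$ such that $u(C)\le t$ implies $\gamma(C)\le\Gamma(t)$.

**Proof.**

We may assume that $t\ge2$. Choose an integer $p$ with $4^p-1\ge6A^{19}$. Consider a step from $x$ to $x'=x+y$, where $y\in C$ and $\|y\|_x=4^p-1$. Call it *internal* if

$$M(x')\le2M(x)\quad\text{and}\quad m(x')\le2m(x).$$

We first show that an internal step satisfies

$$N(x')\le N(x)-1.\tag{3.4}$$

Write $m=m(x)$ and $M=M(x)$. The norm $\|y\|_{x+s\mathbf 1}$ is at least $3A^{19}$ at $s=m$, and at most 2 at $s=M$. It therefore equals 3 at some $s_*\in(m,M)$. Applying Lemma 3.1.2 on nineteen successive intervals, we get

$$N_x([m,s_*])\ge19.$$

On the other hand, $N_{x'}([m,s_*])=0$. To see this, choose $\alpha\in B(\mathbf 1)$ with $\alpha(x)=M$, and $\psi\in B(x+s_*\mathbf 1)$ with $\psi(y)=3$. Then $\alpha(y)\le M$. The vectors $x-y$ and $x+y$ have norm at most 1 with respect to $x'$. Their determinant against $\alpha,\psi$ is

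$$2\big(\alpha(x)\psi(y)-\alpha(y)\psi(x)\big)\ge4M.$$

For $s\le s_*$ we have $\alpha(x'+s\mathbf 1)\le3M$ and $\psi(x'+s\mathbf 1)\le4$. So $\kappa\ge1/3$ on every subinterval, and $\chi_{x'}$ vanishes there.

Now (3.1) and Lemma 3.1.1 give

$$N(x')\le1+N_x([s_*,M])+17\le N(x)-1,$$

which is (3.4).

Take any chain of length $L>0$ and ratio $R$. Put $\mathbf 1=x_0$, and apply Lemma 2.2.1 with $\Lambda=4^p$. The product $mM$ never decreases along the resulting sequence, and it at least doubles at each step that is not internal. Among the first $j$ steps, at most $2(1+jt4^p/L)\log_2R$ are therefore not internal.

We have $N(\mathbf 1)=0$ and $N\ge0$. By (3.2) and (3.4), the internal steps are at most $17p$ times as numerous as the others. Hence

$$j\le2(1+17p)(1+jt4^p/L)\log_2R.$$

Letting $j\to\infty$ gives $L\le2(1+17p)\,t\,4^p\log_2R$. ∎

Together with Proposition 2.2.1, this proves Theorem 1.1(a). We have made no attempt to optimize $\Gamma(t)$.

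### 3.3. Saddle Points

The function $U$ also produces strict approximate saddle points of the Lagrangian $\Phi(x,T)=f(x)+Th(x)$, without order completeness.

**Corollary 3.3.1.**

Suppose that $u(C)\le t<4$, and let $U$ be as in Proposition 2.2.1. Let $(Z,K)$ be an ordered vector space, and let $f:D\to Y$ and $h:D\to Z$ be convex on a convex set $D$. Assume that $f\le b$ on $D$ and that $h(x_1)\in-\operatorname{core}K$ for some $x_1\in D$.

Let $x_0$ maximize $U(b-f(x))$ subject to $h(x)\le0$, and suppose that $y_0=b-f(x_0)\in C^\circ$. Then there is a positive operator $T_0:Z\to Y$ of rank at most one such that

$$\Phi(x_0,T)\le\Phi(x_0,T_0)\le\Phi(x,T_0)+(\Gamma(t)-1)y_0$$

for all $x\in D$ and all positive operators $T$.

**Proof.**

The scalar Lagrange multiplier theorem gives a positive functional $z^*$ with

$$z^*h(x_0)=0,\qquad U(b-f(x))\le U(y_0)+z^*h(x)\quad(x\in D).$$

Apply this at $(1-s)x_0+sx$, use convexity and (2.3), and differentiate at $s=0$. With $\gamma=\gamma(C)$ we obtain

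$$\|b-f(x)\|_{y_0}\le\gamma+\gamma z^*h(x)/U(y_0).$$

The operator $T_0z=\gamma z^*(z)y_0/U(y_0)$ therefore satisfies the right inequality. The left one follows from $h(x_0)\le0$ and $T_0h(x_0)=0$. ∎

## 4. CONES ABOVE THE THRESHOLD

### 4.1. The Construction

We start from a cone with three principal coordinates $w,r,v$ and cut it by hyperplanes indexed by the nodes of a tree. Sliding along a cut while $r$ grows, and then leaving it, adds length to a chain at little cost in its ratio. Each level of the tree adds about the same length.

Normally each level would also increase $u$. We prevent this by curving the boundary so strongly that, wherever a cut matters, the cuts of its ancestors no longer act as independent criteria.

Fix $0<\varepsilon<1/10$. For each $h\ge1$ put $\nu=10h$, and take a tree of height $h$ in which every node above the last level has $\nu-4$ children. Identify all the roots with a single node 0. Number the other nodes $1,2,\dots$, tree after tree, with parents before children. The *branch* $[c]$ consists of $c$ and its ancestors, with the root omitted. Put

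$$\varepsilon_c=4^{-c}\varepsilon,\qquad\delta_c=\varepsilon_c^4/8.$$

Each tree has its own large parameter $Q$, and its own numbers

$$q_k=Q^{\nu^{-k}},\qquad s_1=1,\qquad s_{k+1}=s_kq_{k+1}^{-3},\qquad b_k=\frac{s_k-s_{k+1}}2,\qquad\beta=\frac{s_{h+1}}{36h}.$$

Since $s_k/s_{h+1}\le q_{k+1}^{10/3}$, we can take $Q$ so large that

$$b_k\ge s_k/4,\qquad s_k/\beta\le\varepsilon_c^2q_{k+1}^4\tag{4.1}$$

for every node $c$ of level $k\ge1$ in this tree. Two further lower bounds on $Q$ will appear below. Both depend only on $h$ and $\varepsilon$.

Once the numbers $Q$ are fixed, give each tree a number $\tau>0$ such that the intervals $[\tau Q^{-3},\tau Q]$ of different trees are disjoint. Within a tree set $\tau_0=\tau$. To the children $c$ of a node $a$ of level $k-1$, assign the values

$$\tau_c=\tau_a(q_k^2q_{k+1}^8)^{-i},\qquad i=0,\dots,\nu-5.$$

The *window* of a node $c$ of level $k$ is $J_c=[\tau_cq_k^{-2},\tau_c]$. The windows of siblings are disjoint. They lie in the window of their parent, because $(\nu-4)(2\nu+8)\le2\nu^2$.

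**Definition 4.1.1.**

Let $Y_n$ have the coordinates $w,r,v$ and $\zeta_c,\eta_c$ for $1\le c\le n$. Put $v_0=v$. For a node $c$ of level $k$ with parent $a$, define recursively the linear functionals

$$\theta_c=\frac r{\tau_c},\qquad V_c=\frac{v_a}{s_k},\qquad P_c=\frac{w+V_c}{q_k}+\theta_c,$$

$$\rho_c=\frac{q_k}{\delta_c}(P_c-\zeta_c),\qquad v_c=v_a+b_k(w+\rho_c-4\eta_c).$$

The cone $C_n$ is given by $w\ge0$, $r\ge0$, $\rho_c\ge0$ for $c\le n$, and $\sigma\ge0$, where

$$\sigma=v-\sum_{c\le n}\Big(\beta\frac{\zeta_c^2}{w}+\beta\frac{\zeta_c^2}{\theta_c}+b_k\frac{\eta_c^2}{w}+b_k\frac{\eta_c^2}{\rho_c}\Big).\tag{4.2}$$

Here $\beta$ and $b_k$ belong to the tree and level of $c$. A quotient with zero denominator is 0 if its numerator vanishes, and $+\infty$ otherwise.

Write the terms of the sum in (4.2) as $\omega_j\xi_j^2/d_j$. For a real vector $\alpha=(\alpha_j)$ define the linear functional

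$$\ell_\alpha=v-\sum_j\omega_j(2\alpha_j\xi_j-\alpha_j^2d_j).$$

Then $C_n$ is the set where all $d_j$ and all $\ell_\alpha$ are nonnegative. So it is closed and convex. It is pointed, since $w=0$ forces every $\xi_j$ to vanish. The point $\mathbf 1$, with $w=r=v=1$ and all other coordinates zero, is interior.

At an interior point $z$, put $\alpha_j(z)=\xi_j(z)/d_j(z)$. Then

$$\ell_\alpha(z)=\sigma(z)+\sum_j\omega_jd_j(z)\big(\alpha_j-\alpha_j(z)\big)^2.\tag{4.3}$$

The functional $v_a$ is the $\ell_\alpha$ for which $\alpha_j=1$ on the $\eta$-terms of the nodes in $[a]$, and $\alpha_j=0$ on all other terms. In particular $v_a\ge0$ on $C_n$, and consequently $C_{n+1}\cap Y_n=C_n$.

From (4.3) and (4.1) we get the following bounds on $C_n$, for a node $c$ of level $k$:

$$|\zeta_c|\le\varepsilon_cq_{k+1}^2\sqrt{V_c\min(w,\theta_c)},\qquad\quad b_k\eta_c^2\le wv_a\ \text{ if }c\notin[a].\tag{4.4}$$

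For interior points $x,y$ we use the notation

$$\mu(\psi)=\psi(y)/\psi(x),\qquad \ell=\ell_{\alpha(x)},$$

$$D_j=\omega_jd_j(y)\big(\alpha_j(x)-\alpha_j(y)\big)^2,\qquad E_j=\omega_jd_j(x)\big(\alpha_j-\alpha_j(x)\big)^2.$$

The norm $\|y\|_x$ is the supremum of all the ratios $\mu(d_j)$ and $\mu(\ell_\alpha)$. By (4.3),

$$\ell(x)=\sigma(x),\qquad\sum_jD_j\le\ell(y),\qquad\ell_\alpha(x)=\sigma(x)+\sum_jE_j,$$

and

$$\ell_\alpha(y)\le\ell(y)+\sum_jG_j,\qquad G_j=2\sqrt{\mu(d_j)D_jE_j}+\mu(d_j)E_j.\tag{4.5}$$

Suppose that $\mu(d_j)\le\mu'$ for all $j$ in a set $\mathcal J$, and put $E=\sum_{j\in\mathcal J}E_j$. Two applications of the Cauchy–Schwarz inequality give

$$\ell(y)+\sum_{j\in\mathcal J}G_j\le\Big(\sqrt{\ell(y)}+\sqrt{\mu'E}\Big)^2\le\big(\mu(\ell)+\mu'\big)\big(\sigma(x)+E\big).\tag{4.6}$$

### 4.2. The Utopia Constant

In this section $x$ and $y$ are interior points of $C_n$, normalized by $w(x)=1$ and $\|y\|_x=1$. Thus $\mu(\psi)\le1$ for every nonzero positive functional $\psi$. We write $\sigma$ for $\sigma(x)$, so that $D_j\le\ell(y)\le\sigma$.

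Call a node $c$ of level $k\ge1$ *active* if

$$P_c<q_{k+1}^2\sqrt{V_c\min(w,\theta_c)}\quad\text{at }x,$$

and *passive* otherwise. This depends on $x$ only.

For a passive node, (4.4) bounds both $|\zeta_c(x)|$ and $|\zeta_c(y)|$ by $\varepsilon_cP_c(x)$. If $a$ is its parent, it follows that

$$\rho_c(x)\ge\frac1{2\delta_c},\qquad\mu(\rho_c)\le\max\{\mu(w),\mu(r),\mu(v_a)\}+4\varepsilon_c.\tag{4.7}$$

**Lemma 4.2.1.**

If the numbers $Q$ are large enough, the active nodes form a single branch $[c_*]$, possibly empty. Every active node $c\ne c_*$ satisfies $\mu(\rho_c)\le\mu(w)+\varepsilon$.

**Proof.**

Let $c$ be active, of level $k$, with parent $a$. Since $P_c\ge V_c/q_k$ and $P_c\ge\theta_c$, we have at $x$

$$V_c<q_k^2q_{k+1}^4,\qquad q_k^{-2}q_{k+1}^{-4}<\frac r{\tau_cV_c}<q_{k+1}^4.\tag{4.8}$$

Siblings have the same $V_c$. By the spacing of the numbers $\tau_c$, at most one of them is active. This also holds for children of the root in different trees, since for them (4.8) places $r/v$ in $[\tau Q^{-3},\tau Q]$.

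Now let $k\ge2$, and let $i\in[a]$ have level $j$. By (4.8) and (4.1),

$$v_a(x)/b_j\le4q_{k+1}^4/q_k,$$

and the right side tends to zero as $Q\to\infty$. By (4.3), at $x$,

$$\frac\sigma{b_j}+(\eta_i-1)^2+\frac{(\eta_i-\rho_i)^2}{\rho_i}\le\frac{v_a}{b_j}.$$

Hence $\sigma/b_j\to0$, $\eta_i(x)\to1$ and $\rho_i(x)\to1$, uniformly in $x$ and $n$. For large $Q$, (4.7) shows that $i$ cannot be passive. So the active nodes form a branch.

The inequalities $D\le\sigma$ for the two $\eta$-terms of $i$ give

$$|\eta_i(y)-\mu(w)\eta_i(x)|\le\sqrt{\sigma/b_j},\qquad|\eta_i(y)-\mu(\rho_i)\eta_i(x)|\le\sqrt{\rho_i(x)\sigma/b_j}.$$

Thus $|\mu(\rho_i)-\mu(w)|\le\varepsilon$ for large $Q$. ∎

**Proposition 4.2.1.**

For every $n$ we have $u(C_n)\le4/(1-6\varepsilon)$.

**Proof.**

Let $\mu_*$ be the largest of $\mu(w)$, $\mu(r)$ and $\mu(\rho_{c_*})$, the last being omitted if no node is active. Put

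$$m_c=\mu_*+\varepsilon+12\sum_{1\le i\le c}\varepsilon_i\le\mu_*+5\varepsilon.$$

By Lemma 4.2.1, every denominator in (4.2) has ratio at most $m_0$, except possibly the $\rho_c$ of passive nodes. For such a node, $D_c$, $E_c$ and $G_c$ will refer to the term $b_k\eta_c^2/\rho_c$.

Call a passive node $c$ *far* if $v_a(x)\ge\sigma/\varepsilon_c^2$ for all its proper ancestors $a$, the root included. Call it *near* otherwise. The passive ancestors of a far node are far.

If $c$ is near, (4.4) bounds both $b_k\eta_c(x)^2$ and $b_k\eta_c(y)^2$ by $\sigma/\varepsilon_c^2$. With (4.7) and the choice of $\delta_c$, this gives

$$\mu(\rho_c)D_c=\frac{b_k\big(\mu(\rho_c)\eta_c(x)-\eta_c(y)\big)^2}{\rho_c(x)}\le\varepsilon_c^2\sigma,\qquad\frac{b_k\eta_c(x)^2}{\rho_c(x)}\le\frac{\varepsilon_c^2\sigma}4.\tag{4.9}$$

In particular, for a near node and any $\alpha$,

$$G_c\le\varepsilon_c\sigma+\big(\mu(\rho_c)+\varepsilon_c\big)E_c.\tag{4.10}$$

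We prove by induction on $c$ that

$$\mu(\rho_c)\le m_c\ \text{ if $c$ is far},\qquad\mu(\rho_c)+\varepsilon_c\le\mu(\ell)+\varepsilon+m_c\ \text{ if $c$ is near}.\tag{4.11}$$

Let $c$ be passive with parent $a$. Apply (4.5) to $\ell_\alpha=v_a$, and write $S=v_a(x)\ge\sigma$.

A passive node $i\ge c$ does not lie in $[a]$. By (4.4) and (4.7), it has $E_i\le2\delta_iS\le\varepsilon_i^2S$, and hence $G_i\le3\varepsilon_iS$. Together these nodes contribute at most $4\varepsilon_cS$.

Apart from these terms and those of the near nodes $i<c$, all terms have ratio at most $m_{c-1}$, by the induction hypothesis. They are covered by (4.6) with $\mu'=\min(1,m_{c-1})$.

*Suppose that $c$ is far.* Then $\sigma\le\varepsilon_c^2S$, so the middle expression in (4.6) is at most $(m_{c-1}+3\varepsilon_c)S$. No near node lies in $[a]$. For a near node $i$, (4.9) therefore gives $E_i\le\varepsilon_i^2\sigma/4$ and $G_i\le2\varepsilon_i^2\sigma$. These terms add up to at most $\sigma\le\varepsilon_cS$. Hence

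$$\mu(v_a)\le m_{c-1}+8\varepsilon_c,$$

and (4.7) gives (4.11).

*Suppose that $c$ is near.* Use the last expression in (4.6). For the near nodes $i<c$, use (4.10) and the induction hypothesis. Since $\sum\varepsilon_i\le\varepsilon$, we obtain

$$\mu(v_a)\le\mu(\ell)+\varepsilon+m_{c-1}+4\varepsilon_c.$$

Again (4.7) gives (4.11), and the induction is complete.

Now let $\alpha$ be arbitrary. In (4.5), use (4.10) and (4.11) for all near nodes, and (4.6) for all other terms. This yields

$$\mu(\ell_\alpha)\le\mu(\ell)+\mu_*+6\varepsilon.$$

The same bound holds for every $\mu(d_j)$. Since the supremum of all these ratios is $\|y\|_x=1$, we conclude that

$$(1-6\varepsilon)\|y\|_x\le\frac{\ell(y)}{\ell(x)}+\frac{w(y)}{w(x)}+\frac{r(y)}{r(x)}+\frac{\rho_{c_*}(y)}{\rho_{c_*}(x)}.$$

The functionals on the right depend only on $x$. By homogeneity and continuity, the inequality holds for all $y\in C_n$. Sum it over a decomposition of $x$ and apply (2.1). ∎

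### 4.3. Long Chains

**Proposition 4.3.1.**

Suppose that the first $n$ nodes include the tree of height $h$, and that its parameter $Q$ is large enough. Then $\gamma(C_n)\ge h/6$.

**Proof.**

For a node $c$ of level $k\ge0$ in this tree and $r\in J_c$, define a point $p(c,r)$ with this value of the coordinate $r$ as follows. Put $w=v=1$. For each $a\in[c]$, of level $j$, put

$$\eta_a=1,\qquad\zeta_a=\theta_a+(2-\delta_a)/q_j.$$

All other coordinates are zero.

By induction along the branch, $\rho_a=1$ and $v_a=s_{j+1}$ at this point. The remaining denominators are positive. Since $q_j^{-2}\le\theta_a\le1$, we have $0\le\zeta_a\le3\sqrt{\theta_a}$. So the $\zeta$-terms of (4.2) add up to at most $18h\beta=s_{h+1}/2$. Hence $\sigma\ge s_{k+1}/2$, and the point is interior.

Let $x=p(c,r)$, and let $y$ be any other point of this kind. Let $\mu'$ be the largest of the ratios $\mu(w),\mu(r),\mu(v)$ and $\mu(\rho_a),\mu(v_a)$ for $a\in[c]$. We claim that

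$$\|y\|_x\le7\mu'.\tag{4.12}$$

For $a\notin[c]$, the coordinates $\zeta_a,\eta_a$ vanish at $x$ and are nonnegative at $y$. The recursion in Definition 4.1.1 then shows that all $\rho_a$ and $v_a$ have ratio at most $\mu'$.

The functionals $\ell$ and $v_c$ have the same coefficients $\alpha_j$ on the $\eta$-terms. For a $\zeta$-term,

$$D_j\le2\omega_j\frac{\xi_j(y)^2}{d_j(y)}+2\mu'\omega_j\frac{\xi_j(x)^2}{d_j(x)}.$$

Thus (4.3) gives $\ell(y)\le2v_c(y)+\mu's_{h+1}\le3\mu's_{k+1}$. So $\mu(\ell)\le6\mu'$, and (4.12) follows from (4.5) and (4.6).

We now describe a closed tour. Start at $p(0,\tau Q^{-2})$ and let $r$ increase through $J_0$. When $r$ reaches the left end of the window of a child of the current node, pass to that child. When $r$ reaches the right end of the current window, return to the parent. On arriving at $p(0,\tau)$, jump back to the start.

This is a finite sequence of moves from a point $y$ to a point $x$, and their number does not depend on $Q$. Direct substitution gives the following bounds. In the second and third rows, $c$ has level $k$ and parent $a$.

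| Move | Bound on $\mu'$ |
|---|---|
| increasing $r$ at a fixed node | $1$ |
| from $a$ to $c$, at $r=\tau_cq_k^{-2}$ | $3q_{k+1}^3/\delta_c$ |
| from $c$ to $a$, at $r=\tau_c$ | $1$ |
| the final jump | $Q^2$ |

For the second row we used $\rho_c(y)\le3/\delta_c$ and $v_c(y)\le3s_k/\delta_c$. In a move of the third kind, $\rho_c$ rises from 1 to at least $q_k$.

Denote the tour by $z_0,\dots,z_N=z_0$, and put $a_i=\|z_i\|_{z_{i+1}}$. The points $a_0\cdots a_{i-1}z_i$ form a chain of ratio $R=\prod a_i$ and length

$$L=\sum_i\log\big(a_i\|z_{i+1}\|_{z_i}\big).$$

All these norms are at least 1, because $w(z_i)=1$. There are $(\nu-4)^k$ nodes of level $k$, and $\nu=10h$. The moves of the third kind give

$$L\ge\sum_{k=1}^h(\nu-4)^k\log q_k=\sum_{k=1}^h(1-4/\nu)^k\log Q\ge\frac h2\log Q.$$

By (4.12) and the table,

$$\log R\le2\log Q+3\sum_{k=1}^h(\nu-4)^k\log q_{k+1}+O(1)\le2.3\log Q+O(1),$$

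where the constant depends only on $h$ and $\varepsilon$. For large $Q$ we have $\log R\le3\log Q$, and so $L/\log R\ge h/6$. ∎

**Proof of Theorem 1.1(b).**

Choose $\varepsilon$ with $4/(1-6\varepsilon)\le t$. Then $u(C_n)\le t$ for all $n$, while $\gamma(C_n)\to\infty$. Proposition 2.2.2 gives the finite-dimensional statement.

Since $C_{n+1}\cap Y_n=C_n$, the union of the spaces $(Y_n,C_n)$ is an Archimedean ordered space with order unit $\mathbf 1$. Let $Y$ be its completion in the norm $\|\cdot\|_{\mathbf 1}$, and let $C$ be the closure of $\bigcup C_n$. Then $Y$ is a separable order unit Banach space. Its cone is closed and normal, has $\mathbf 1$ as an interior point, and satisfies $C\cap Y_n=C_n$.

By density and continuity in (2.1), we have $u(C)\le t$. Chains in $C_n$ keep their length and ratio in $C$, so $\gamma(C)=\infty$. By Proposition 2.2.2, $C$ has no $\lambda$-scalarization for any $\lambda$. ∎

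**Remark 4.3.1.**

In this space every nonempty weakly compact convex subset of $C$ has a $t$-utopia point, by Proposition 2.1.1. What fails is only the selection of such points by one function. We do not know whether this can already happen when $u(C)=4$.

## 5. REFERENCES

Birkhoff, G. (1957) Extensions of Jentzsch's Theorem, Transactions of the American Mathematical Society, Vol. 85, pp. 219–227.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N. (2026) Ratio Covers of Convex Sets and Optimal Mixture Density Estimation, arXiv:2602.16142.

Fan, K. (1972) A Minimax Inequality and Applications. In: Inequalities III, O. Shisha Ed., Academic Press, New York, pp. 103–113.

Herzel, A., Helfrich, S., Ruzika, S., Thielen, C. (2021) Approximating Biobjective Minimization Problems Using General Ordering Cones, arXiv:2109.10067.

Houthakker, H. S. (1950) Revealed Preference and the Utility Function, Economica, Vol. 17, pp. 159–174.

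Kiefer, J., Wolfowitz, J. (1960) The Equivalence of Two Extremum Problems, Canadian Journal of Mathematics, Vol. 12, pp. 363–366.

Langberg, M., Schulman, L. J. (2010) Universal ε-Approximators for Integrals, Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 598–607.

Matsumoto, K., Kimura, G. (2018) Information Storing Yields a Point-Asymmetry of State Space in General Probabilistic Theories, arXiv:1802.01162.

Nash, J. F. (1950) The Bargaining Problem, Econometrica, Vol. 18, pp. 155–162.

Nesterov, Yu., Nemirovskii, A. (1994) Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia.

Papadimitriou, C. H., Yannakakis, M. (2000) On the Approximability of Trade-offs and Optimal Access of Web Sources, Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92.

Rockafellar, R. T. (1966) Characterization of the Subdifferentials of Convex Functions, Pacific Journal of Mathematics, Vol. 17, pp. 497–510.

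Saunderson, J. (2025) Sparsification of Sums with Respect to Convex Cones, arXiv:2512.21812.

Thompson, A. C. (1963) On Certain Contraction Mappings in a Partially Ordered Vector Space, Proceedings of the American Mathematical Society, Vol. 14, pp. 438–443.

Vályi, I. (1986) On Approximate Vector Optimization, Working Paper WP-86-7, International Institute for Applied Systems Analysis, Laxenburg.
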